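# A short proof that one can predict nearly as well as the best pruning of a decision tree

Claude

*Autonomous unpublished manuscript*

**Abstract.** A decision tree that over-fits its training data is usually pruned before use. Helmbold and Schapire showed that no pruning need be chosen: an on-line algorithm can do nearly as well as every small pruning while working only along the path of the current instance. Their proof shows that the algorithm simulates a weighted vote over all prunings, and then invokes a theorem on prediction with expert advice.

We prove the same theorem, for the same algorithm and with the same constants, with neither the simulation nor the expert theorem. The weight at the root is linear in the weights along one path, which bounds it from above. Discarding one summand at each node of a fixed pruning bounds it from below. The theorem is the comparison of these two bounds.

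## 1. Introduction

A large decision tree has a great many prunings, and the one that will predict best is not known in advance. Helmbold and Schapire [5] gave an on-line algorithm whose loss, on any sequence of examples and for any pruning $\mathcal P$, is bounded by a linear function of the loss and size of $\mathcal P$. Each example takes time linear in the length of its path through the tree.

Their proof treats every pruning as an expert. A summation lemma, generalizing work of Buntine [1] and of Willems, Shtarkov and Tjalkens [14], evaluates certain sums over all prunings recursively. The experts' weights and weighted predictions are each factored into the form that this lemma requires. The loss bound is then imported from Cesa-Bianchi et al. [2]. Many later treatments also work with an implicit weight for every pruning [3], [8], [10].

In this paper, we read the loss bound directly off the recurrence that the algorithm computes. Only one pruning appears in the proof, namely the one in the statement of the theorem. The argument consists of two lemmas of a few lines each and uses no outside result. It covers every update function and prediction function allowed in [5], every finite alphabet, and infinite trees.

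The simplest earlier route known to us is that of Takimoto, Maruoka and Vovk [9]. They replace each minimum in the dynamic program for the best pruning by a two-expert learner, and combine the guarantees of these learners by induction over the tree. This avoids the sum over prunings, but requires an on-line analysis at each node and concerns a differently specified algorithm. Our Lemma 2 retains their idea of paying for a pruning node by node, but has no local learners. We compare the arguments further in Section 4. The underlying fact, that averaging two weights costs at most one bit, is also familiar in data compression; see Veness et al. [12]. The specialist method of Freund et al. [4] is another route, but it gives a different algorithm and a different bound.

The expansion of the root weight along a path, used in Lemma 1, appears in work on squared-error prediction by Kozat, Singer and Zeitler [6] and by Vanli, Sayin and Kozat [11]. Those analyses still use the sum over all prunings to bound the root weight from below. The general plan of bounding a weight from both sides comes from Littlestone and Warmuth [7], Vovk [13] and Cesa-Bianchi et al. [2].

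Thus neither ingredient is new in isolation. Our contribution is to show that the two together prove the whole theorem, so that the rest of the earlier apparatus can be removed.

## 2. Preliminaries

We use the model of [5]. Fix a finite alphabet $\Sigma$. A *template tree* $\mathcal T$ is a rooted tree, possibly infinite, whose nodes are strings over $\Sigma$. The root is the empty string $\lambda$, and an internal node $u$ has the children $ua$ for all $a\in\Sigma$. Each instance determines a finite path from the root to a leaf. We identify the instance with that leaf $x$, and write $|x|$ for the length of the path.

A *pruning* $\mathcal P$ is obtained by turning some internal nodes into leaves and deleting their descendants. The path of an instance $x$ contains exactly one leaf of $\mathcal P$, written $\mathrm{leaf}_{\mathcal P}(x)$. The *size* $|\mathcal P|$ counts the nodes of $\mathcal P$ that are not leaves of $\mathcal T$. We may assume that $\mathcal P$ is finite, since otherwise the bound to be proved is infinite.

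On trial $t=1,\dots,T$, an instance $x^t$ arrives, and each node $u$ on its path offers an arbitrary prediction $p^t(u)\in[0,1]$. The pruning $\mathcal P$ predicts $\xi^t_{\mathcal P}=p^t(\mathrm{leaf}_{\mathcal P}(x^t))$. The algorithm predicts $\hat y^t\in[0,1]$ and then sees the outcome $y^t\in\{0,1\}$. Their total losses are

$$L_{\mathcal P}=\sum_{t=1}^T|\xi^t_{\mathcal P}-y^t|,\qquad L_A=\sum_{t=1}^T|\hat y^t-y^t|.$$

## 3. The master algorithm

The algorithm has a parameter $\beta$, which we take in $(0,1)$; the endpoints are treated in Note 1. Put

$$\gamma=\left(\frac{1+\beta}{2}\right)^2 .$$

The algorithm may use any update function $U_\beta$ and any prediction function $F_\beta:[0,1]\to[0,1]$ such that, for all $r\in[0,1]$ and $y\in\{0,1\}$,

$$\beta^r\le U_\beta(r)\le 1-(1-\beta)r, \tag{1}$$

$$1-(1-\beta)|r-y|\le\gamma^{|F_\beta(r)-y|}. \tag{2}$$

These are exactly the hypotheses of [5], where (2) is written with logarithms (see Note 2).

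Figure 1 gives the algorithm. Our $w$, $W$ and $V$ are called $\mathrm{WEIGHT}$, $\overline{\mathrm{WEIGHT}}$ and $\overline{\mathrm{WPRED}}$ in [5].

---

**Initialize** $w^1(u)=W^1(u)=1$ at every node $u$.

**On trial** $t=1,2,\dots$

- **Prediction.** Receive $x^t$ and compute, from the leaf upward,

$$V^t(u)=\begin{cases}W^t(u)&\text{if $u$ is off the path of } x^t,\\ w^t(u)p^t(u)&\text{if }u=x^t,\\ \frac12w^t(u)p^t(u)+\frac12\prod_{a\in\Sigma}V^t(ua)&\text{otherwise.}\end{cases}$$

  Predict $\hat y^t=F_\beta(r^t)$, where $r^t=V^t(\lambda)/W^t(\lambda)$.

- **Update.** Receive $y^t$. Off the path, leave $w$ and $W$ unchanged. On the path, from the leaf upward, set

$$w^{t+1}(u)=w^t(u)\,U_\beta(|p^t(u)-y^t|),$$

$$W^{t+1}(u)=\begin{cases}w^{t+1}(u)&\text{if }u=x^t,\\ \frac12w^{t+1}(u)+\frac12\prod_{a\in\Sigma}W^{t+1}(ua)&\text{otherwise.}\end{cases}$$

*Figure 1.* The master algorithm of Helmbold and Schapire ([5], Figure 4).

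---

All weights are positive, and at every time $t$,

$$W^t(u)=\begin{cases}w^t(u)&\text{if $u$ is a leaf of }\mathcal T,\\ \frac12w^t(u)+\frac12\prod_{a\in\Sigma}W^t(ua)&\text{otherwise.}\end{cases} \tag{3}$$

Indeed, (3) holds when all weights are 1. Each update enforces it on the path, and changes nothing at a node off the path or at that node's children.

Weights are stored only at visited nodes, a missing weight being read as 1. A trial performs $O(|\Sigma|)$ operations at each of the $|x^t|+1$ nodes of the path. As in [5], we regard $\Sigma$ as fixed and charge unit time for arithmetic and for obtaining a value of $p^t$, $U_\beta$ or $F_\beta$. The time per trial is therefore linear in $|x^t|$.

## 4. A direct analysis

We first show that the root weight falls whenever the algorithm suffers loss.

**Lemma 1** *On every trial, $W^{t+1}(\lambda)\le\gamma^{|\hat y^t-y^t|}\,W^t(\lambda)$.*

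**Proof:** For an internal node $u$ on the path of $x^t$, let $u'$ be its child on the path, and let $s_u$ be the product of $W^t$ over its other children. The functions $W^t$, $V^t$ and $W^{t+1}$ agree off the path. Hence, on the path, all three solve the same linear recurrence

$$Z(x^t)=z(x^t),\qquad Z(u)=\tfrac12z(u)+\tfrac12s_uZ(u'),$$

with inputs $z=w^t$, $z=w^tp^t$ and $z=w^{t+1}$, respectively. Unrolling it gives $Z(\lambda)=\sum_uc_uz(u)$, where the sum is over the path and the coefficients $c_u\ge0$ do not depend on $z$. With $q_u=c_uw^t(u)/W^t(\lambda)$, the three cases read

$$1=\sum_uq_u,\qquad r^t=\sum_uq_u\,p^t(u),\qquad \frac{W^{t+1}(\lambda)}{W^t(\lambda)}=\sum_uq_u\,U_\beta(|p^t(u)-y^t|). \tag{4}$$

In particular $r^t\in[0,1]$. Since $y^t$ is 0 or 1, the map $p\mapsto|p-y^t|$ is affine on $[0,1]$, so $\sum_uq_u|p^t(u)-y^t|=|r^t-y^t|$. Therefore, by (1) and then (2),

$$\frac{W^{t+1}(\lambda)}{W^t(\lambda)}\le1-(1-\beta)|r^t-y^t|\le\gamma^{|\hat y^t-y^t|}.\qquad\square$$

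Next we show that one good pruning keeps the root weight from falling far.

**Lemma 2** *For every pruning $\mathcal P$, $W^{T+1}(\lambda)\ge2^{-|\mathcal P|}\beta^{L_{\mathcal P}}$.*

**Proof:** Omit the superscript $T+1$. Start with the single factor $W(\lambda)$ and work down through $\mathcal P$, replacing each factor $W(u)$ by

- $\frac12\prod_aW(ua)$, if $u$ is an internal node of $\mathcal P$;
- $\frac12w(u)$, if $u$ is a leaf of $\mathcal P$ but not of $\mathcal T$;
- $w(u)$, if $u$ is a leaf of $\mathcal T$.

By (3), no replacement increases the product. Exactly $|\mathcal P|$ of them introduce a factor $\frac12$, so

$$W(\lambda)\ge2^{-|\mathcal P|}\prod_{u\in\mathrm{leaves}(\mathcal P)}w(u). \tag{5}$$

The product over the leaves is initially 1. Trial $t$ updates exactly one of its factors, multiplying it by $U_\beta(|\xi^t_{\mathcal P}-y^t|)\ge\beta^{|\xi^t_{\mathcal P}-y^t|}$. Its final value is thus at least $\beta^{L_{\mathcal P}}$. $\square$

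Since $W^1(\lambda)=1$, the two lemmas give

$$2^{-|\mathcal P|}\beta^{L_{\mathcal P}}\le W^{T+1}(\lambda)\le\gamma^{L_A}. \tag{6}$$

Taking logarithms, and recalling the running time from Section 3, we obtain the main theorem of [5].

**Theorem 1 (Helmbold and Schapire)** *For any template tree $\mathcal T$, any sequence of instances, node predictions and outcomes, and any pruning $\mathcal P$ of $\mathcal T$, the algorithm of Figure 1 satisfies*

$$L_A\le\frac{L_{\mathcal P}\ln(1/\beta)+|\mathcal P|\ln2}{2\ln(2/(1+\beta))}.$$

*Trial $t$ takes time linear in $|x^t|$.*

We can now say exactly what has been removed. The proof in [5] finds exact formulas for $W^t(\lambda)$ and $V^t(\lambda)$ as sums over all prunings, so that the expert theorem can be applied. We need neither formula. Lemma 1 is about as long as the one-trial estimate inside the proof of that theorem, but it applies directly to the efficient algorithm.

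To prove Theorem 1 in the manner of [9], one would regard the two summands of (3), divided by their sum, as the weights of a learner at $u$. One would then define that learner's loss on the trials reaching $u$, prove a two-expert bound, split the losses among the children, and induct over the tree. In the present notation the two-expert bound says only that

$$W(u)\ge\tfrac12\max\Bigl\{w(u),\ \prod_aW(ua)\Bigr\},$$

which is already visible in (3). All of these steps thus reduce to the substitutions in Lemma 2. They would also not replace Lemma 1, since the loss of the learner at the root would still have to be related to the prediction $F_\beta(V^t(\lambda)/W^t(\lambda))$.

## 5. Several prediction rules at each node

Helmbold and Schapire also allow each node $u$ to offer $n$ predictions $p^t(u,1),\dots,p^t(u,n)$. A *labeled pruning* $(\mathcal P,\mathcal I)$ selects a rule $\mathcal I(u)$ at each leaf $u$ of $\mathcal P$, and $L_{\mathcal P,\mathcal I}$ denotes its total loss.

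Their algorithm for this case ([5], Figure 5) keeps weights $w^t(u,i)$, initially 1, and multiplies them by $U_\beta(|p^t(u,i)-y^t|)$ along the path. It computes $W$, $V$ and $\hat y^t$ as in Figure 1, with $w^t(u)$ and $w^t(u)p^t(u)$ replaced by

$$\frac1n\sum_{i=1}^n w^t(u,i)\qquad\text{and}\qquad\frac1n\sum_{i=1}^n w^t(u,i)\,p^t(u,i).$$

This takes $O(n)$ operations per node of the path.

The proof of Lemma 1 applies with the sums in (4) taken over pairs $(u,i)$ and with $q_{u,i}=c_uw^t(u,i)/(nW^t(\lambda))$. In Lemma 2, we follow (5) by $w(u)\ge w(u,\mathcal I(u))/n$ at each leaf. The product of the selected weights is at least $\beta^{L_{\mathcal P,\mathcal I}}$, as before. Hence

$$2^{-|\mathcal P|}\,n^{-|\mathrm{leaves}(\mathcal P)|}\,\beta^{L_{\mathcal P,\mathcal I}}\le\gamma^{L_A},$$

which proves their second theorem.

**Theorem 2 (Helmbold and Schapire)** *With $n$ rules at each node, on any sequence of trials and for any labeled pruning $(\mathcal P,\mathcal I)$, the modified algorithm satisfies*

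$$L_A\le\frac{L_{\mathcal P,\mathcal I}\ln(1/\beta)+|\mathcal P|\ln2+|\mathrm{leaves}(\mathcal P)|\ln n}{2\ln(2/(1+\beta))}.$$

*Trial $t$ takes time linear in $|x^t|\,n$.*

## 6. Other remarks and extensions

Avoiding the sum over prunings also removes a difficulty with infinite templates, for which the identity $\sum_{\mathcal P}2^{-|\mathcal P|}=1$ used in [5] can fail. Suppose that the root is internal and that every internal node has one leaf child and three internal children. The sum $\sigma_d$ over prunings of depth at most $d$ satisfies $\sigma_0=\frac12$ and $\sigma_{d+1}=\frac12+\frac12\sigma_d^3$. By induction $\sigma_d\le\frac23$ for all $d$, although $W^1(\lambda)=1$. The original argument can be repaired by truncating the template below the comparison pruning and all the observed paths. The argument above needs no such step.

The proof also adapts to other loss functions, as considered in [9], because the distribution $q$ in (4) can be computed in one pass along the path before $y^t$ is seen. Suppose that a real-valued loss $\ell$ satisfies Vovk's condition [13] with constants $c,\eta>0$: for every finite distribution $q$ on predictions $p_u$, there is a prediction $\hat y$ such that

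$$\sum_uq_ue^{-\eta\ell(p_u,y)}\le e^{-\eta\ell(\hat y,y)/c}\qquad\text{for all }y.$$

Predict with such a $\hat y$, and multiply $w(u)$ by $e^{-\eta\ell(p^t(u),y^t)}$ along the path. Then (6) becomes $2^{-|\mathcal P|}e^{-\eta L_{\mathcal P}}\le e^{-\eta L_A/c}$, that is,

$$L_A\le cL_{\mathcal P}+\frac c\eta\,|\mathcal P|\ln2 .$$

## Notes

1. At $\beta=1$ the denominator in Theorem 1 vanishes, and no finite bound is asserted. At $\beta=0$ the bound is finite only if $L_{\mathcal P}=0$, with the conventions $0\cdot\infty=0$ and $0^0=1$. The proof covers this case. Lemma 2 needs only nonnegative weights, and applied to each initial segment of the trials it gives $W^t(\lambda)\ge2^{-|\mathcal P|}>0$. This is the only positivity used in Lemma 1. The same remarks apply to Theorem 2.

2. The condition in [5] is
$$1+\frac{\ln((1-r)\beta+r)}{\ln(1/\gamma)}\le F_\beta(r)\le\frac{-\ln(1-r+r\beta)}{\ln(1/\gamma)},$$
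where $\ln(1/\gamma)=2\ln(2/(1+\beta))$. On exponentiating, the left inequality is (2) for $y=1$ and the right one is (2) for $y=0$. To see that such a function exists, let $A$ and $B$ be the left sides of (2) for $y=0$ and $y=1$. Both lie in $[0,1]$, and $A+B=1+\beta$, so $AB\le\gamma$. Hence $F_\beta(r)=\min\{1,\log_\gamma A\}$ satisfies both inequalities.

## References

1. Wray Buntine. Learning classification trees. *Statistics and Computing*, 2:63–73, 1992.
2. Nicolò Cesa-Bianchi, Yoav Freund, David Haussler, David P. Helmbold, Robert E. Schapire, and Manfred K. Warmuth. How to use expert advice. *Journal of the ACM*, 44(3):427–485, 1997.
3. Nicolò Cesa-Bianchi and Gábor Lugosi. *Prediction, Learning, and Games*, Section 5.3. Cambridge University Press, 2006.
4. Yoav Freund, Robert E. Schapire, Yoram Singer, and Manfred K. Warmuth. Using and combining predictors that specialize. In *Proceedings of the Twenty-Ninth Annual ACM Symposium on Theory of Computing*, pages 334–343, 1997.
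5. David P. Helmbold and Robert E. Schapire. Predicting nearly as well as the best pruning of a decision tree. *Machine Learning*, 27(1):51–68, 1997.
6. Suleyman S. Kozat, Andrew C. Singer, and Georg C. Zeitler. Universal piecewise linear prediction via context trees. *IEEE Transactions on Signal Processing*, 55(7):3730–3745, 2007.
7. Nick Littlestone and Manfred K. Warmuth. The weighted majority algorithm. *Information and Computation*, 108:212–261, 1994.
8. Jaouad Mourtada, Stéphane Gaïffas, and Erwan Scornet. AMF: Aggregated Mondrian forests for online learning. arXiv:1906.10529, 2019.
9. Eiji Takimoto, Akira Maruoka, and Volodya Vovk. Predicting nearly as well as the best pruning of a decision tree through dynamic programming scheme. *Theoretical Computer Science*, 261(1):179–209, 2001.
10. Eiji Takimoto and Manfred K. Warmuth. Predicting nearly as well as the best pruning of a planar decision graph. *Theoretical Computer Science*, 288(2):217–235, 2002.
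11. N. Denizcan Vanli, Muhammed O. Sayin, and Suleyman S. Kozat. Predicting nearly as well as the optimal twice differentiable regressor. arXiv:1401.6413, 2014.
12. Joel Veness, Kee Siong Ng, Marcus Hutter, and Michael Bowling. Context tree switching. arXiv:1111.3182, 2011.
13. Volodimir G. Vovk. Aggregating strategies. In *Proceedings of the Third Annual Workshop on Computational Learning Theory*, pages 371–383, 1990.
14. Frans M. J. Willems, Yuri M. Shtarkov, and Tjalling J. Tjalkens. The context-tree weighting method: basic properties. *IEEE Transactions on Information Theory*, 41(3):653–664, 1995.
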